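# Structured Pruning Competes with the Best Narrow ReLU Network

Claude

*Autonomous unpublished manuscript*

## Abstract

Structured pruning shrinks a layer by keeping a few of its neurons and refitting linear weights. Existing guarantees do not say how much this loses against a narrow network trained to global optimality. We bound this loss for ReLU layers with arbitrary weights. We keep the activation patterns of $k$ neurons and refit the linear maps that they gate, which amounts to splitting the kept neurons into arbitrarily close copies before reweighting. The inputs are subgaussian and smoothed by Gaussian noise, and each neuron's threshold is assumed to lie within the data.

We prove that every layer of $n$ neurons has such a pruning whose error is at most $\mathrm{poly}(k,\log n)$ times the error of the best width-$k$ network. The bound has no additive term, and does not depend on the weight norms, the separation between neurons, or any condition number. A polynomial-time algorithm attains it with $O(k\log k)$ neurons, and for bounded data it needs only $O(\log n)$ unlabeled samples. Polynomial dependence on both $k$ and $\log n$ is necessary. Splitting is necessary too: ordinary reweighting can lose an unbounded factor, and is NP-hard to approximate, even for Gaussian inputs.

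## 1 Introduction

A trained network is often much wider than its task requires, and the extra width costs memory and time at every inference. One remedy is to train a narrow network to imitate the wide one. This can place neurons anywhere, but it is a non-convex problem and uses a lot of data. Another remedy is structured pruning, which keeps some of the existing neurons. The outgoing weights are then refitted by least squares, a step called *reweighting* [Mariet and Sra, 2016]. This is cheap and needs no labels.

When little data is available, pruning may be the only option, so it matters how much it gives up. Two losses are possible. A good narrow network may use neurons that the wide layer does not have. And even if the layer has the right neurons, finding them is a sparse regression problem, which is NP-hard [Natarajan, 1995].

El Halabi et al. [2022] studied the second loss. They showed that greedy selection attains a $1-e^{-\gamma}$ fraction of the value of the best subset of neurons, where $\gamma$ is bounded below by a ratio of sparse eigenvalues of the activations. This bound degenerates when neurons are redundant, and they ask whether realistic assumptions on weights and activations can improve it. To our knowledge, no multiplicative bound on the first loss was known for layers with arbitrary weights.

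**Our contributions.** We control both losses after a small change to reweighting. A ReLU neuron is an affine function multiplied by the indicator of a halfspace, its *gate*. We keep $k$ gates and refit the affine functions, which is still a least squares problem. Under Assumption 2.1, whose two parameters enter polynomially, we prove the following.

- Every ReLU layer of width $n$ has a pruning with $k$ gated units whose error is within a factor $\mathrm{poly}(k,\log n)$ of the best network with $k$ freely placed neurons (Theorem 3.1).
- A polynomial-time algorithm finds such a pruning with $O(k\log k)$ units, for any number of outputs (Theorem 4.1). One ingredient is a form of weak submodularity with no eigenvalue assumption.
- For bounded data, $O(\log n)$ unlabeled samples suffice (Theorem 5.1).
- The factor must grow polynomially in $k$ and in $\log n$. With ordinary reweighting no finite factor holds, and even the error of the best subset is NP-hard to approximate (Appendix B).

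These results rest on one estimate. A small, isolated cluster of gates leaves a singularity that the other neurons cannot hide, however large their weights are (Proposition 3.2).

**Related work.** Earlier pruning guarantees bound the error through weight norms or sensitivities [Mussay et al., 2020; Ye et al., 2020], the spectrum of the activations [Suzuki et al., 2020; Chee et al., 2022], or analyticity and low input dimension [Wang et al., 2026]. They do not bound it by a multiple of the best narrow network's error. The comparison between pruning and training a small model has been studied empirically [Liu et al., 2019].

The model for our theorem is column subset selection. Every matrix has $k$ columns whose span is within a factor $k+1$, in squared error, of the best $k$-dimensional subspace [Deshpande et al., 2006]. Theorem 3.1 is a nonlinear counterpart. In agnostic learning, errors $O(\mathrm{OPT})+\epsilon$ are known for one neuron [Diakonikolas et al., 2026] and for fixed architectures with bounded weights [arXiv:2612.46328]. Our target is an explicitly given network, and our running time is polynomial in $k$.

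The closest work in technique is that of Chen et al. [2021], who learn a ReLU network from queries under Gaussian inputs. We borrow their ideas of restricting to a random line and grouping nearby breakpoints. Their error is additive and their bounds depend on the weight norms. Clustering neurons at many scales appears in Chen et al. [2023], and merging similar neurons in Srinivas and Babu [2015]. Zhou et al. [2021] show that an accurate student has neurons near those of a well-separated teacher. Gated units were introduced by Fiat et al. [2019], and the fact that ReLU networks have discontinuous limits is discussed by Petersen et al. [2021]. Our stability estimate is analogous to the knot-independent conditioning of B-splines [de Boor, 1968].

## 2 Preliminaries

**Notation:** We write $|v|$ for the Euclidean norm, $\sigma(a)=\max\{a,0\}$, and $\varphi,\Phi$ for the standard normal density and distribution function. The letter $C$ denotes absolute constants that may change from line to line. The layer to be pruned sends its input $x\in\mathbb R^d$ to the input of the next layer,
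$$f(x)=a_0+\sum_{i=1}^n a_i\,\sigma(\langle w_i,x\rangle-b_i)\in\mathbb R^{d'},\qquad |w_i|=1 .$$

**Gates and units:** A *gate* is a pair $t=(w,b)$ with $|w|=1$. We put $\ell_t(x)=\langle w,x\rangle-b$ and $\mathbf 1_t=\mathbf 1[\ell_t>0]$. We regard $t$ and $-t$ as two orientations of the same gate, and use the metric $D(s,t)=\min\{|s-t|,|s+t|\}$. We also set $\mathbf 1_\varnothing=0$.

For a finite set $S$ of gates, $V_S$ is the space of functions
$$h=A+\sum_{t\in S}\mathbf 1_t\,\alpha_t,\qquad A,\alpha_t:\mathbb R^d\to\mathbb R^{d'}\ \text{affine}.$$
Once orientations are fixed, $h$ determines each $\alpha_t$, since $\alpha_t$ is the difference between the affine pieces of $h$ at a generic point of the hyperplane.

A *unit* is a function $a\,\chi\,\alpha$, where $a\in\mathbb R^{d'}$, $\alpha$ is a scalar affine function, and $\chi$ is either $\mathbf 1_{\pm t}$ or the constant $1$. In the last case we call it *linear*. A *$k$-unit network* is a constant plus at most $k$ units. It is a *pruning of $f$* if all its gates are gates of $f$.

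Every ReLU neuron is a unit. Conversely,
$$\mathbf 1_t\,\alpha=\lim_{\eta\to0}\frac{\sigma(\ell_t+\eta\alpha)-\sigma(\ell_t)}{\eta}\quad\text{in }L^2,\qquad\qquad \alpha=\sigma(\alpha)-\sigma(-\alpha).$$
So a $k$-unit pruning is realized to any accuracy by $2k$ ReLU neurons. Apart from the linear units, their incoming weights are, up to sign, arbitrarily close to those of $f$.

**Input model:** We normalize the noise level to one.

**Assumption 2.1.** The input is $x=z+\xi$, where $\xi\sim\mathcal N(0,I_d)$ is independent of $z$. For some $R\ge1$, we have $\Pr(|\langle u,z\rangle|>aR)\le 2e^{-a^2/2}$ for all unit vectors $u$ and all $a\geq0$. For some $p\in(0,1]$, every gate $t$ of $f$ is *active*, meaning $\Pr(|\ell_t(z)|\le1)\ge p$.

The law of $z$ is otherwise arbitrary, so $z$ may be the output of earlier layers, pruned or not. Activity can be read off a histogram of preactivations. Bias-free networks on a centered Gaussian with any covariance satisfy the assumption with $R=p=1$, after a linear change of variables.

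Let $\mu$ be the law of $x$. The norm $\|\cdot\|$, the distance $\operatorname{dist}$, and the orthogonal projection $P_S$ onto $V_S$ refer to $L^2(\mu)$. Our benchmark is
$$\mathrm{OPT}_k=\inf\{\|f-g\|:\ g\text{ is a $k$-unit network with active gates}\}.$$
It covers every width-$k$ ReLU network with active gates, with no bound on the weights.

Put $B=R/p$. Active gates satisfy $|b|\le 1+R\sqrt{2\log(2/p)}\le3B$. We write $\Lambda(k,N)$ for any quantity of the form $(2kB\log(3N))^{C}$, and abbreviate $\Lambda=\Lambda(k,n)$.

## 3 Pruning with gated reweighting

Let $U_f$ be the set of gates of $f$. Keeping $S\subseteq U_f$ and refitting gives $P_Sf$. The selection problem is therefore
$$E_k(f)=\min_{S\subseteq U_f,\ |S|\le k}\operatorname{dist}(f,V_S).\tag{1}$$

**Theorem 3.1.** *Under Assumption 2.1, for every $k$-unit network $g$ with active gates, there is a $k$-unit pruning $g'$ of $f$ with*
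$$\|f-g'\|\le\Lambda\,\|f-g\|.$$
*In particular $E_k(f)\le\Lambda\cdot\mathrm{OPT}_k$. The same holds for every $f\in V_U$, where $U$ is a set of at most $n$ active gates.*

We will move each gate of $g$ to a nearby gate of $f$. The neurons of $g$ may have huge weights that nearly cancel, so they must be moved in groups.

### 3.1 Clusters

Fix $k$ and a set $U$ of $N$ active gates, and let $\rho_0=1/(160k^2B)$. A *cluster* is a connected component of the graph on $U$ that joins gates at distance less than $\rho$, for some $\rho\in(0,\rho_0]$. Any two clusters are nested or disjoint, so there are at most $2N$ of them. The *scale* of a cluster $\Gamma$ is
$$\rho(\Gamma)=\min\{\rho_0,\ D(\Gamma,U\setminus\Gamma)\}.$$

A cluster is connected by steps shorter than its scale. If $|\Gamma|\le k$, we can therefore orient its gates so that $|s-t|\le k\rho(\Gamma)$ for all $s,t\in\Gamma$. The *jump* of $h\in V_U$ across $\Gamma$ is then $\beta_\Gamma(h)=\sum_{t\in\Gamma}\alpha_t$, defined up to sign.

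Given $t=(w,b)$, write a scalar affine function as $\alpha=c_0+c_1\ell_t+\langle v,x\rangle$ with $v\perp w$, and set
$$[\alpha]_{t,\rho}^2=c_0^2+\rho^2c_1^2+|v|^2 .$$
For vector-valued $\alpha$ we sum these squares over the outputs. This measures $\alpha$ on a slab of width $\rho$ around the hyperplane. The *score* of $\Gamma$ is
$$\mathrm{sc}_\Gamma(h)=\sqrt{\rho(\Gamma)}\ \max_{t\in\Gamma}\,[\beta_\Gamma(h)]_{t,\rho(\Gamma)} .$$

**Proposition 3.2.** *For every $h\in V_U$ and every cluster with $|\Gamma|\le k$,*
$$\mathrm{sc}_\Gamma(h)\le\Lambda(k,N)\,\|h\|.$$

The proof is given in Appendices A.2 and A.3. We average $h$ over a thin tube around a random line. The gates of $\Gamma$ stay sharp under this averaging, while all other gates become analytic and can be replaced by one polynomial of logarithmic degree. Such a polynomial cannot imitate a jump.

### 3.2 Wedge decomposition

A *wedge* is a function $(\mathbf 1_s-\mathbf 1_t)\beta$ with $\beta$ affine, where $t$ may be $\varnothing$.

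**Proposition 3.3.** *Let $U=S\sqcup T$ with $|T|\le k$, and order $U$ with $S$ first. For $t\in T$, let $\Gamma_t\subseteq T$ be the largest cluster whose first element is $t$. There are orientations of the gates, and a parent map $\pi:T\to U\cup\{\varnothing\}$ defining a forest with roots in $S\cup\{\varnothing\}$, such that for every $h\in V_U$ the wedges*
$$\omega_t(h)=(\mathbf 1_t-\mathbf 1_{\pi(t)})\,\beta_{\Gamma_t}(h)$$
*have the following properties.*

1. *The function $h-\sum_{t\in T}\omega_t(h)$ is obtained from $h$ by replacing each $\mathbf 1_t$, $t\in T$, by the indicator of its root. In particular it lies in $V_S$.*
2. *$\|\omega_t(h)\|\le(2kB)^C\,\mathrm{sc}_{\Gamma_t}(h)$.*

The proof is in Appendix A.1. Subtracting $P_Sh$ from $h$ does not change any jump $\beta_{\Gamma_t}$, so the two propositions combine as follows.

**Corollary 3.4.** *$\sum_{t\in T}\|\omega_t(h)\|\le\Lambda(k,N)\operatorname{dist}(h,V_S)$.*

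*Proof of Theorem 3.1.* Let $S$ be the gates of $f$, and let $T$ be the gates of $g$ outside $S$. Put $g'=g-\sum_t\omega_t(g)$. By Proposition 3.3, each unit of $g$ becomes a unit on a gate of $S$, a linear unit, or zero. Hence $g'$ is a $k$-unit pruning. Since $f\in V_S$, Corollary 3.4 gives $\|g-g'\|\le\Lambda\operatorname{dist}(g,V_S)\le\Lambda\|f-g\|$. ∎

## 4 Pruning algorithm

Theorem 3.1 uses the competitor $g$. We now find a comparable pruning without it. The subroutines are described below.

> **Algorithm 1.** Input: the layer $f$, the budget $k$, and $B$.
> 1. $S_1\leftarrow$ Merge$(f,U_f)$.
> 2. Starting from $S_1$, add the best pair of gates of $U_f$, $K$ times, to obtain $S_2$.
> 3. $S_3\leftarrow$ Merge$(P_{S_2}f,S_2)$.
> 4. Output $\hat f\leftarrow$ Reweight$(f,S_3)$.

**Theorem 4.1.** *Under Assumption 2.1, for a suitable $K\le\Lambda$, Algorithm 1 returns a pruning $\hat f$ on at most $k$ gates, with at most $3k\log_2(2k)$ units, such that*
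$$\|f-\hat f\|\le\Lambda\cdot\mathrm{OPT}_k .$$
*If $d'=1$, then $k+1$ units suffice.*

### 4.1 Merging

Given $h\in V_U$ with $|U|=N$, the procedure Merge$(h,U)$ forms the clusters of $U$ with $N$ in place of $k$, and computes their scores. Call a cluster *heavy* if its score exceeds a threshold $\tau$. The procedure takes the smallest $\tau$, among $0$ and the scores, for which there are at most $k$ inclusion-minimal heavy clusters. It returns one gate from each of them.

**Proposition 4.2.** *The output $S$ of Merge$(h,U)$ satisfies*
$$\operatorname{dist}(h,V_S)\le\Lambda(N,N)\min_{T^*\subseteq U,\ |T^*|\le k}\operatorname{dist}(h,V_{T^*}).$$

*Proof.* Let $T^*$ attain the minimum $E$. Let $\tau^*$ be the largest score of a cluster disjoint from $T^*$, or $0$ if there is none. Proposition 3.2, applied to $h-P_{T^*}h$, gives $\tau^*\le\Lambda(N,N)E$.

At threshold $\tau^*$ the minimal heavy clusters are disjoint and all meet $T^*$, so there are at most $k$ of them. Hence $\tau\le\tau^*$.

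Every heavy cluster contains a gate of $S$. Apply Proposition 3.3 with $T=U\setminus S$, again with $N$ in place of $k$. The clusters $\Gamma_t$ avoid $S$, so they have score at most $\tau$. Therefore $\operatorname{dist}(h,V_S)\le\sum_t\|\omega_t(h)\|\le N(2NB)^C\tau$. ∎

### 4.2 Greedy selection

Merging alone loses a factor polynomial in $n$. The greedy step removes this loss while leaving only $\Lambda$ candidate gates.

Let $F(S)=\|P_Sf\|^2$ and $F(T\mid S)=F(S\cup T)-F(S)$. Weak submodularity [Das and Kempe, 2011] asks that single elements capture a share of the gain of a set. Here pairs of elements do.

**Proposition 4.3.** *For $S,T\subseteq U_f$ with $1\le|T|\le k$,*
$$\max_{s,t\in T}F(\{s,t\}\mid S)\ge F(T\mid S)/\Lambda .$$

*Proof.* We may assume $S\cap T=\emptyset$. Let $r=f-P_Sf$ and $h=P_{S\cup T}r$. Both are orthogonal to $V_S$, and $\|h\|^2=F(T\mid S)$. Denote the maximum by $G$. Each wedge $\omega_t(h)$ uses at most two gates outside $S$, so $\langle r,\omega_t(h)\rangle\le\sqrt G\,\|\omega_t(h)\|$. By Corollary 3.4,
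$$\|h\|^2=\langle r,h\rangle=\sum_t\langle r,\omega_t(h)\rangle\le\sqrt G\,\Lambda\|h\| .\qquad∎$$

Take $T$ to be a solution of (1). Then $F(T\mid S)\ge\operatorname{dist}(f,V_S)^2-E_k(f)^2$. So each greedy step multiplies this excess, while it is positive, by at most $1-1/\Lambda$.

### 4.3 Reweighting

If $d'=1$, Reweight$(f,S)$ returns $P_Sf$, which has at most $k+1$ units. With many outputs, the affine maps in $P_Sf$ may have high rank, so we truncate them.

Order $S$ by a depth-first traversal of its clusters that visits a largest child first. Apply Proposition 3.3 with all these gates in the role of $T$. View each wedge $\omega_t(P_Sf)$ as a linear map from $\mathbb R^{d'}$ to $L^2(\mu)$. Among all their singular components, keep the $q=\lfloor k\log_2(2k)\rfloor$ largest, and call the truncated wedges $\tilde\omega_t$. Finally, add the best constant plus $k$ linear units, found by reduced-rank regression.

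A wedge of rank one consists of two units. The result thus has at most $2q+k\le3k\log_2(2k)$ units.

**Proposition 4.4.** *Let $|S|\le k$. For every $k$-unit network $g'$ with gates in $S$, the output $\hat f$ of Reweight$(f,S)$ satisfies $\|f-\hat f\|\le\Lambda\|f-g'\|$.*

*Proof.* The case $d'=1$ is clear. Suppose $\Gamma_t\subsetneq\Gamma_{t'}$. The cluster just above $\Gamma_t$ does not begin with $t$, so it has another child at least as large as $\Gamma_t$. Hence $|\Gamma_{t'}|\ge2|\Gamma_t|$, and each gate belongs to at most $\log_2(2k)$ of the sets $\Gamma_t$.

The rank of $\omega_t(g')$ is at most the number of units of $g'$ with gates in $\Gamma_t$. These ranks therefore sum to at most $q$. By optimality of singular value truncation and Corollary 3.4,
$$\sum_t\|\omega_t(P_Sf)-\tilde\omega_t\|^2\le\sum_t\|\omega_t(P_Sf-g')\|^2\le\Lambda\|P_Sf-g'\|^2\le\Lambda\|f-g'\|^2 .$$
It follows that $\sum_t\|\tilde\omega_t-\omega_t(g')\|\le\Lambda\|f-g'\|$. The function $g'-\sum_t\omega_t(g')$ is a constant plus at most $k$ linear units, so it is feasible in the final regression. The claim follows from the triangle inequality. ∎

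### 4.4 Error and cost

*Proof of Theorem 4.1.* Fix a competitor $g$ and let $E=\|f-g\|$. Proposition 4.2 gives $\operatorname{dist}(f,V_{S_1})\le\Lambda(n,n)E_k(f)$. Since $\log\Lambda(n,n)\le CB\log(3n)$, some $K\le\Lambda$ greedy steps give
$$\operatorname{dist}(f,V_{S_2})\le2E_k(f)\le\Lambda E,\qquad |S_2|\le k+2K\le\Lambda .$$
Let $h=P_{S_2}f$, so that $\|h-g\|\le\Lambda E$. By Theorem 3.1, some $k$ gates of $S_2$ approximate $h$ within $\Lambda E$. Proposition 4.2 with $N=|S_2|$ then yields $\operatorname{dist}(f,V_{S_3})\le\Lambda E$.

Theorem 3.1, applied to $P_{S_3}f$ and $g$, gives a $k$-unit network $g'$ with gates in $S_3$ and $\|f-g'\|\le\Lambda E$. Now apply Proposition 4.4 and take the infimum over $g$. ∎

The algorithm uses $\mu$ only through the Gram matrix of the $(n+1)(d+1)$ functions $1$, $x_i$, $\mathbf 1_t$ and $\mathbf 1_tx_i$. Given this matrix, it performs polynomially many arithmetic operations, least squares solves and singular value decompositions, all of size polynomial in $n,d,d'$. In particular, the greedy phase can stop after $n$ steps. When $z$ is uniform on a finite set, the Gram entries are given by bivariate normal integrals.

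## 5 Pruning with limited data

Suppose we only have independent unlabeled samples $z_1,\dots,z_{n_{\rm cal}}$. Let $\hat\mu$ be the uniform mixture of the Gaussians $\mathcal N(z_i,I_d)$.

**Theorem 5.1.** *Suppose Assumption 2.1 holds and $|z|\le R$ almost surely. Let $n_{\rm cal}\ge8p^{-1}\log(2(n+k)/\delta)$, and run Algorithm 1 for $\hat\mu$ with $2B$ in place of $B$. With probability at least $1-\delta$, the error under $\mu$ satisfies*
$$\|f-\hat f\|\le\Lambda\,\delta^{-1/2}\,\mathrm{OPT}_k .$$

*Proof.* Fix a competitor $g$. By the Chernoff bound, with probability at least $1-\delta/2$, all gates of $f$ and $g$ are active for $\hat\mu$ with parameter $p/2$. By Markov's inequality, with probability at least $1-\delta/2$, we have $\|f-g\|_{\hat\mu}^2\le2\|f-g\|^2/\delta$. The tail condition of Assumption 2.1 holds for the sample because $|z_i|\le R$. So on these events Theorem 4.1 shows that $h=\hat f-g$ satisfies $\|h\|_{\hat\mu}\le\Lambda\delta^{-1/2}\|f-g\|$.

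The function $h$ has at most $2k$ gates. Decompose it by Proposition 3.3, with $S=\emptyset$ and parameters $2k$ and $2B$, as $h=A+\sum_t\omega_t(h)$. Scores do not depend on the measure. Proposition 3.2 for $\hat\mu$ and Proposition 3.3 for each measure therefore bound every wedge, in both norms, by $\Lambda\|h\|_{\hat\mu}$. Hence $\|A\|_{\hat\mu}\le\Lambda\|h\|_{\hat\mu}$.

A scalar affine function $A=c_0+\langle v,x\rangle$ has $|v|\le\|A\|_{\hat\mu}$ and $|c_0|\le(1+R)\|A\|_{\hat\mu}$, so $\|A\|\le CR\|A\|_{\hat\mu}$. Thus $\|h\|\le\Lambda\|h\|_{\hat\mu}$, which gives the claim with $\|f-g\|$ in place of $\mathrm{OPT}_k$. Now let $\|f-g\|$ decrease to $\mathrm{OPT}_k$. ∎

Here $R$ bounds the norm of $z$, which is a stronger requirement than in Assumption 2.1.

## 6 Conclusion

If a ReLU layer on smoothed inputs is close to some narrow network, then a few of its own gates come within a polynomial factor of that network. These gates can be found efficiently from few unlabeled samples.

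The guarantee is for one layer and requires active gates. The exponent in $\Lambda$ is large, and we make no claim about practical performance. Finding the optimal exponent, and competing with the best narrow *deep* network, remain open.

## References

- J. Chee, M. Renz, A. Damle, C. De Sa. Model preserving compression for neural networks. NeurIPS, 2022.
- S. Chen, A. Klivans, R. Meka. Efficiently learning any one hidden layer ReLU network from queries. arXiv:2111.04727, 2021.
- S. Chen, Z. Dou, S. Goel, A. Klivans, R. Meka. Learning narrow one-hidden-layer ReLU networks. COLT, 2023.
- A. Das, D. Kempe. Submodular meets spectral. ICML, 2011.
- C. de Boor. On uniform approximation by splines. J. Approximation Theory, 1968.
- A. Deshpande, L. Rademacher, S. Vempala, G. Wang. Matrix approximation and projective clustering via volume sampling. Theory of Computing, 2006.
- I. Diakonikolas, D. Kane, M. Ma. Robust regression of general ReLUs with queries. arXiv:2606.11130, 2026.
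- M. El Halabi, S. Srinivas, S. Lacoste-Julien. Data-efficient structured pruning via submodular optimization. NeurIPS, 2022.
- J. Fiat, E. Malach, S. Shalev-Shwartz. Decoupling gating from linearity. arXiv, 2019.
- M. Garey, D. Johnson. *Computers and Intractability*. Freeman, 1979.
- Z. Liu, M. Sun, T. Zhou, G. Huang, T. Darrell. Rethinking the value of network pruning. ICLR, 2019.
- Z. Mariet, S. Sra. Diversity networks. ICLR, 2016.
- B. Mussay, M. Osadchy, V. Braverman, S. Zhou, D. Feldman. Data-independent neural pruning via coresets. ICLR, 2020.
- B. Natarajan. Sparse approximate solutions to linear systems. SIAM J. Computing, 1995.
- P. Petersen, M. Raslan, F. Voigtlaender. Topological properties of the set of functions generated by neural networks of fixed size. Found. Comput. Math., 2021.
- S. Srinivas, R. V. Babu. Data-free parameter pruning for deep neural networks. BMVC, 2015.
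- T. Suzuki et al. Spectral pruning. IJCAI, 2020.
- H.-Y. Wang, M. Wang, L. Ziyin. Width-independent compressibility of deep neural networks. arXiv:2608.21752, 2026.
- M. Ye, C. Gong, L. Nie, D. Zhou, A. Klivans, Q. Liu. Good subnetworks provably exist. ICML, 2020.
- M. Zhou, R. Ge, C. Jin. A local convergence theory for mildly over-parameterized two-layer neural network. COLT, 2021.
- A proper SQ PTAS for agnostic learning of arbitrarily biased ReLUs. arXiv:2612.46328.

## A Missing proofs

We use two standard facts. First, a nonzero affine function $\beta$ of a standard Gaussian vector satisfies $\Pr(|\beta|\le\epsilon\|\beta\|_2)\le C\epsilon$. Consequently, for every event $\Omega$,
$$\|\mathbf 1_\Omega\beta\|_2\ge\Pr(\Omega)^{3/2}\,\|\beta\|_2/C.\tag{2}$$

Second, a polynomial $Q$ of degree at most $m$ on an interval $I$ satisfies A. Markov's inequality $\sup_I|Q'|\le2m^2\sup_I|Q|/|I|$. Consequently,
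$$\sup_I|Q|\le\frac{8m^2}{|I|}\int_I|Q|.\tag{3}$$

### A.1 Wedge decomposition: Proof of Proposition 3.3

*The forest.* Let $\rho_t=\rho(\Gamma_t)$. If $\Gamma_t$ is a maximal cluster, then $\rho_t=\rho_0$, and we set $\pi(t)=\varnothing$. Otherwise the next larger cluster $\Gamma'_t$ is the component of $t$ in the graph with edges of length at most $\rho_t$.

- If $\Gamma_t'\subseteq T$, let $\pi(t)$ be its first element.
- If not, let $\pi(t)$ be the first gate of $S$ met on a simple path from $t$ to $S$ in this graph.

In both cases $\pi(t)$ precedes $t$, and $D(t,\pi(t))\le k\rho_t$.

We claim that $\Gamma_t$ consists of $t$ and its descendants. If $s\in\Gamma_t\setminus\{t\}$, then $\Gamma_s\subsetneq\Gamma_t$. So $\Gamma_s'\subseteq\Gamma_t$, and $\pi(s)$ is an earlier element of $\Gamma_t$. Iterating reaches $t$. Conversely, $\pi(s)=t\in T$ implies $\Gamma_s\subseteq\Gamma_s'\subseteq\Gamma_t$, so all descendants of $t$ lie in $\Gamma_t$.

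Regard each gate of $S$, and each $t$ with $\pi(t)=\varnothing$, as the top of its own tree. Every gate is within $2k\rho_0\le1/80$ of its top, and we orient it to agree with that top. Then $D(s,t)=|s-t|$ within each tree. The first property follows by telescoping:
$$\sum_{t\in T}\omega_t(h)=\sum_{s\in T}\alpha_s\sum_{t:\,s\in\Gamma_t}(\mathbf 1_t-\mathbf 1_{\pi(t)})=\sum_{s\in T}(\mathbf 1_s-\mathbf 1_{\mathrm{root}(s)})\,\alpha_s .$$

*The norm bound.* It suffices to treat one output. Let $t=(w,b)$, $\rho=\rho_t$, and $\beta=\beta_{\Gamma_t}(h)=c_0+c_1\ell_t+\langle v,x\rangle$ with $v\perp w$. By Assumption 2.1, the $L^4(\mu)$ norm of $\langle u,x\rangle$ is at most $CB|u|$ for every $u$. If $\pi(t)=\varnothing$, then $\|\omega_t\|\le\|\beta\|\le CB[\beta]_{t,\rho_0}/\rho_0$, which is enough.

Otherwise let $\pi(t)=(w',b')$, and let $\Pi$ be the projection onto $w^\perp$. Then
$$\ell_{\pi(t)}=\langle w',w\rangle\,\ell_t+Y,\qquad Y=b\langle w',w\rangle-b'+\langle\Pi w',x\rangle .$$
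Here $\langle w',w\rangle\ge1/2$, and $Y$ has $L^4$ norm at most $CBk\rho$. The wedge is supported on $\{|\ell_t|\le2|Y|\}$. Given $z$ and $\Pi\xi$, the variables $Y$ and $\langle v,x\rangle$ are fixed, and $\ell_t(x)$ has density at most $1$. Hence
$$\|\omega_t\|^2\le\mathbb E\Big[8|Y|\big((c_0+\langle v,x\rangle)^2+4c_1^2Y^2\big)\Big]\le C(kB)^3\rho\,[\beta]_{t,\rho}^2 .\qquad∎$$

### A.2 Jump bounds at unit scale

In this subsection $(\tau,y)\in\mathbb R\times\mathbb R^{d-1}$ is standard Gaussian, $\|\cdot\|_q$ is its $L^q$ norm, and all functions are scalar.

Let $\ell_1,\dots,\ell_N$ be affine functions with distinct zero hyperplanes, and let $\mathbf 1_j=\mathbf 1[\ell_j>0]$. Fix $\Gamma\subseteq[N]$ with $|\Gamma|\le k$, and $\theta\in(0,1]$. We assume:

- **(H1)** For $i\in\Gamma$, $\ \ell_i=\tau-b_i-\langle u_i,y\rangle$ with $|b_i|,|u_i|\le1/4$.
- **(H2)** For $i\in\Gamma$ and any $j$, write $\ell_j=c_j\ell_i+e_{ij}+\langle u_{ij},y\rangle$. If $j\notin\Gamma$, then $|e_{ij}|+|u_{ij}|\ge\theta|c_j|$.

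Let $h=A+\sum_j\mathbf 1_j\alpha_j$ with $A,\alpha_j$ affine, and let $\beta=\sum_{i\in\Gamma}\alpha_i$.

**Lemma A.1.** *For every integer $m\ge4\log(3N)$,*
$$\|\beta\|_2\le(2km/\theta)^C\Big(\|h\|_{3/2}+2^{-m}\sum_j\|\alpha_j\|_2\Big).$$

*Proof.* Set
$$\kappa=\frac1{2000k^3m^3},\qquad r=\frac{\theta\kappa}{16m},\qquad\delta=\frac r{100km^2},\qquad E=m2^{-m}\sum_j\|\alpha_j\|_2 .$$

**Step 1: choosing a line.** Write $y=\bar y+\kappa\xi$, with $\bar y\sim\mathcal N(0,(1-\kappa^2)I)$ and an independent standard Gaussian $\xi$. For $i\in\Gamma$, let $\tau_i=b_i+\langle u_i,\bar y\rangle$ and
$$G_i(s)=\mathbb E_\xi\,h\big(\tau_i+\kappa\langle u_i,\xi\rangle+s,\ \bar y+\kappa\xi\big),\qquad J=\sum_{i\in\Gamma}\int_{-r}^r|G_i(s)|\,ds .$$
The points averaged in $G_i(s)$ all satisfy $\ell_i=s$. By Hölder's inequality,
$$\mathbb E_{\bar y}\int_{-r}^r|G_i|\le\mathbb E\,\frac{|h|\,\mathbf 1[|\ell_i|\le1]}{\varphi(\tau)}\le\|h\|_{3/2}\Big(\mathbb E_y\int_{-1}^1\varphi(b_i+\langle u_i,y\rangle+s)^{-2}ds\Big)^{1/3}.$$
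The last factor is bounded by (H1). We can therefore fix $\bar y$ with the following four properties, since each fails with probability at most $1/5$.

- (a) $J\le Ck\|h\|_{3/2}$.
- (b) $|u_i-u_j|\le10k^2|\tau_i-\tau_j|$ for all $i,j\in\Gamma$.
- (c) $|\langle v,\bar y\rangle|\le m|v|$ for each of the at most $3N^2$ vectors $v=u_i,\ u_{ij},\ \nabla_y\alpha_j$.
- (d) $\|\beta(0,\cdot)\|_2\le C|\beta(0,\bar y)|$.

Property (a) is Markov's inequality, (c) is a Gaussian tail bound, and (b) and (d) follow from anti-concentration.

**Step 2: the shape of $G_i$.** Fix $i\in\Gamma$ and an index $j$. Abbreviate $c=c_j$, $u=u_{ij}$ and $e'=e_{ij}+\langle u,\bar y\rangle$. At the averaged points, $\alpha_j$ equals $\alpha_j(\tau_i+s,\bar y)+\langle v,\xi\rangle$ for some $v$ with $|v|\le2\|\alpha_j\|_2$. So the contribution of $\mathbf 1_j\alpha_j$ to $G_i(s)$ is
$$\alpha_j(\tau_i+s,\bar y)\,\Phi(\zeta)+\frac{\langle v,u\rangle}{|u|}\,\varphi(\zeta),\qquad\zeta=\frac{cs+e'}{\kappa|u|}.\tag{4}$$
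If $u=0$, it is $\alpha_j(\tau_i+s,\bar y)\mathbf 1[cs+e'>0]$. By (c), $|\alpha_j(\tau_i+s,\bar y)|\le Cm\|\alpha_j\|_2$ for all complex $|s|\le1$.

*Suppose $j\notin\Gamma$.* By (H2) and (c), $\theta|c|\le|e'|+2m|u|$. For complex $|s|\le2r$ we thus have
$$|cs|\le\max\{|e'|/4,\ \kappa|u|\}.$$
If $u=0$, the contribution is affine on $[-r,r]$. Otherwise put $\zeta_0=e'/(\kappa|u|)$. Then $\zeta$ stays in the disc of radius $\max\{|\zeta_0|/4,1\}$ around $\zeta_0$.

On this disc, $|\varphi|\le e^{1/2}$ if the radius is $1$, and $|\varphi|\le e^{-\zeta_0^2/4}$ otherwise. Integrating from $\zeta_0$ shows that $|\Phi|\le C$ there as well. Hence (4) is analytic and bounded by $Cm\|\alpha_j\|_2$ for $|s|\le2r$. By Cauchy's estimates, its Taylor polynomial of degree $m$ approximates it within $Cm2^{-m}\|\alpha_j\|_2$ on $[-r,r]$.

*Suppose $j\in\Gamma$.* Then $c=1$, $u=u_i-u_j$ and $e'=-\Delta_j$, where $\Delta_j=\tau_j-\tau_i$. Call the numbers $\Delta_j$ *knots*. If $s\in[-r,r]$ and $|s-\Delta_j|\ge\delta$, then (b) gives
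$$|u|\le10k^2|\Delta_j|\le10k^2\cdot\frac{2r}{\delta}\,|s-\Delta_j| ,$$
so $|\zeta|\ge m$. Hence (4) is within $Cm2^{-m}\|\alpha_j\|_2$ of $\mathbf 1[s>\Delta_j]\,\alpha_j(\tau_i+s,\bar y)$.

The term $A$ contributes an affine function of $s$. Summing, there is a polynomial $P$ of degree at most $m$ such that
$$G_i(s)=P(s)+\sum_{j\in\Gamma}\mathbf 1[s>\Delta_j]\,\alpha_j(\tau_i+s,\bar y)+O(E)\tag{5}$$
for every $s\in[-r,r]$ at distance at least $\delta$ from all knots.

**Step 3: the polynomial is nearly affine.** Let $Q(s)=P(s+\delta)-2P(s)+P(s-\delta)$ and $I=[-r/2,r/2]$. If $s\in I$ is at distance at least $2\delta$ from all knots, the sum in (5) has zero second difference at $s$. There $Q(s)$ equals the second difference of $G_i$ up to $O(E)$.

The remaining points have measure at most $4k\delta$. By (3),
$$\sup_I|Q|\le\frac{8m^2}r\Big(4J+CrE+4k\delta\sup_I|Q|\Big).$$
Since $32km^2\delta/r<1/2$, we get $\sup_I|Q|\le Cm^2(J/r+E)$.

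**Step 4: reading off the jumps.** Sort the $\tau_j$, $j\in\Gamma$, and cut the list at every gap of length at least $4\delta$. This partitions $\Gamma$ into runs. Fix a run $W$, and let $i$ be its leftmost element. Its knots lie in $[0,\Delta]$, where $\Delta\le4(k-1)\delta$ is the largest of them.

By averaging, choose $s_0\in[-3\delta,-2\delta]$ so that the points $s_a=s_0+a\delta$ satisfy $\sum_{a=0}^{4k+1}|G_i(s_a)|\le J/\delta$. All these points lie in $I$. Let $a^*\le4k$ be the first index with $s_{a^*}\ge\Delta+\delta$. The points $s_0,s_1$ lie in the gap before the run, and $s_{a^*},s_{a^*+1}$ lie in the gap after it. Equation (5) holds at all four.

Let $H(s)$ be $P(s)$ plus the terms $\alpha_j(\tau_i+s,\bar y)$ of all earlier runs. Its second difference is $Q$, and $H=G_i+O(E)$ at $s_0$ and $s_1$. Therefore
$$|H(s_a)|\le Ck(J/\delta+E)+Ck^2\sup_I|Q|\qquad(0\le a\le4k+1).$$
At $s_{a^*}$ and $s_{a^*+1}$, equation (5) reads $\sum_{j\in W}\alpha_j(\tau_i+s,\bar y)=G_i(s)-H(s)+O(E)$.

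So the affine function $\sum_{j\in W}\alpha_j(\cdot,\bar y)$ is bounded by $(2km/\theta)^C(J+E)$ at two points of $[-m,m]$ that are $\delta$ apart. Its slope and its value at $0$ obey a bound of the same form. Summing over the runs bounds $|\partial_\tau\beta|+|\beta(0,\bar y)|$. Properties (a) and (d) complete the proof. ∎

The next lemma replaces the coefficients $\alpha_j$, which can be arbitrarily large, by the norms of wedges.

**Lemma A.2.** *Suppose $h$ is an affine function plus a finite sum of wedges $\omega$ on the given hyperplanes, with any orientations. Let $M=\sum\|\omega\|_2$. For every $\eta\in(0,1)$,*
$$\|\beta\|_2\le\Big(\frac{2k}{\theta}\log\frac{3N}\eta\Big)^C\|h\|_2+\eta M .$$

*Proof.* We first check which wedges can have small support. Let $i\in\Gamma$ and $j\ne i$, and put $Y=e_{ij}+\langle u_{ij},y\rangle$. With probability at least $1/4$ over $y$, we have both $|Y|\ge(|e_{ij}|+|u_{ij}|)/2>0$ and $|b_i+\langle u_i,y\rangle|\le1$.

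Reversing $\ell_j$ if needed, assume $c_j\ge0$. For such $y$, the signs of $\ell_i$ and $\ell_j$ agree when $\ell_i\operatorname{sgn}Y\in(0,1)$. If $j\notin\Gamma$, then by (H2) they differ when $\ell_i\operatorname{sgn}Y\in(-\theta/2,0)$. Also, each side of hyperplane $i$ has probability at least $1/C$.

Consider a wedge $(\mathbf 1_s-\mathbf 1_t)\beta'$ with $\Pr(\mathbf 1_s\neq\mathbf 1_t)<\theta/C$. By the above, either neither of its gates is in $\Gamma$, or both are and they have the same orientation. In both cases it contributes nothing to $\beta$.

Take $m=\lceil C\log(3kN/(\theta\eta))\rceil$ with $C$ large, and $\epsilon=2^{-m/2}$. Remove from $h$ every wedge with $\Pr(\mathbf 1_s\ne\mathbf 1_t)<\epsilon$. This leaves $\beta$ unchanged. By Hölder's inequality it changes $h$ by at most $\epsilon^{1/6}M$ in $L^{3/2}$. By (2), the coefficients of the remaining function have total norm at most $C\epsilon^{-3/2}M$. Lemma A.1 now gives
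$$\|\beta\|_2\le(2km/\theta)^C\big(\|h\|_2+2^{-m/12}M\big),$$
and the claim follows from the choice of $m$. ∎

### A.3 Score bound: Proof of Proposition 3.2

Fix $t=(w,b)\in\Gamma$, and write $\rho=\rho(\Gamma)$ and $\beta=\beta_\Gamma(h)$. We must bound $\sqrt\rho\,[\beta]_{t,\rho}$. Squares add over the outputs, so assume $d'=1$. Write $\beta=c_0+c_1\ell_t+\langle v,x\rangle$ with $v\perp w$, and let $\Pi$ be the projection onto $w^\perp$.

**Step 1: choosing centers.** Every $s=(w_s,b_s)\in\Gamma$ has $|s-t|\le k\rho$, so $\langle w_s,w\rangle\ge1/2$. For $s\in\Gamma$ and $s'\in U\setminus\Gamma$, put
$$c'=\frac{\langle w_{s'},w\rangle}{\langle w_s,w\rangle},\qquad s'-c's=(u,b''),$$
so that $u\perp w$. Let $Z$ be the set of $z$ such that:

- $|\ell_t(z)|\le1$;
- $|\langle a,z\rangle|\le6kB|a|$ for $a=v$ and for $a=\Pi w_s$, $s\in\Gamma$;
- $|\langle u,z\rangle|\le6B\log(3N)|u|$ for each of the at most $N^2$ vectors $u$ above.

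The first condition has probability at least $p$. By the tail assumption, each of the other two fails with probability at most $p/4$. Hence $\Pr(Z)\ge p/2$.

**Step 2: rescaling.** Let $\lambda=80k^2B\rho\le1/2$. For $z\in Z$, let $\nu_z$ be the law of
$$x=(b+\lambda\tau)w+\Pi z+y,$$
where $(\tau,y)\in\mathbb R\times w^\perp$ is standard Gaussian. It differs from $\mathcal N(z,I)$ only along $w$. At a point with $\ell_t(x)=a$, the ratio of the two densities is
$$\lambda^{-1}\exp\Big(-\frac{a^2}{2\lambda^2}+\frac{(a-\ell_t(z))^2}2\Big)\le\frac3\lambda .\tag{6}$$

We verify (H1). For $s\in\Gamma$,
$$\ell_s(x)=\lambda\langle w_s,w\rangle\tau+\langle\Pi w_s,y\rangle+\big(b\langle w_s,w\rangle-b_s+\langle\Pi w_s,z\rangle\big).$$
Here $|\Pi w_s|\le k\rho$, and the last bracket is at most $4Bk\rho+6k^2B\rho\le\lambda/8$ in absolute value. Dividing $\ell_s$ by $\lambda\langle w_s,w\rangle\ge\lambda/2$ gives (H1).

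We verify (H2). We have $\ell_{s'}=c'\ell_s+e+\langle u,y\rangle$ with $e=\langle u,z\rangle-b''$. The coefficient of the normalized $\ell_s$ is $\lambda\langle w_{s'},w\rangle$, which has absolute value at most $\lambda$. Since $w_s,w_{s'}$ are unit vectors, $\big|1-|c'|\big|\le|u|$. Using $|s|\le4B$,
$$\rho\le D(s,s')\le|u|+|b''|+4B|u|\le11B\log(3N)\,(|e|+|u|).$$
So (H2) holds with $1/\theta=880k^2B^2\log(3N)$.

Finally, $\|\beta\|_{L^2(\nu_z)}^2=(c_0+\langle v,z\rangle)^2+\lambda^2c_1^2+|v|^2$. Since $\lambda\ge\rho$ and $|\langle v,z\rangle|\le6kB|v|$, we get $[\beta]_{t,\rho}\le CkB\|\beta\|_{L^2(\nu_z)}$.

**Step 3: a bound with a remainder.** Suppose $h$ is an affine function plus wedges on gates of $U$, whose $L^2(\mu)$ norms sum to $M$. Apply Lemma A.2 under $\nu_z$, multiply by $\sqrt\rho\le\sqrt\lambda$, use (6), and integrate over $z\in Z$. Every function $\psi$ satisfies $\mathbb E_z\|\psi\|_{L^2(\mathcal N(z,I))}\le\|\psi\|$. As $t\in\Gamma$ was arbitrary, we obtain
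$$\mathrm{sc}_\Gamma(h)\le\Big(2kB\log\frac{3N}\eta\Big)^C\|h\|+CkB^2\eta M\qquad\text{for all }\eta\in(0,1).\tag{7}$$
This holds for every value of $k$, and for every representation of $h$ by wedges.

**Step 4: removing the remainder.** First take the parameter $k$ equal to $N$. Apply Proposition 3.3 with $S=\emptyset$ and $T=U$. This represents $h$ as an affine function plus $N$ wedges, of total norm $M_0<\infty$. Bounding each wedge by its score, and each score by (7), gives
$$M_0\le(2NB)^C\Big(\big(\log(3N/\eta)\big)^C\|h\|+\eta M_0\Big).$$
Choose $\eta$ to be a sufficiently small fixed power of $1/(2NB)$, and move the last term to the left. This yields $M_0\le(2NB)^C\|h\|$.

Now return to the original $k$ and $\Gamma$. Use this representation in (7), with $\eta=(2NB)^{-C}$ chosen so that $\eta M_0\le\|h\|$. Since $\log(3N/\eta)\le CB\log(3N)$, we conclude that $\mathrm{sc}_\Gamma(h)\le\Lambda(k,N)\|h\|$. ∎

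## B Tightness of the results

### B.1 Ordinary reweighting does not suffice

Ordinary reweighting keeps a subset of the neurons and refits only their outgoing weights and the output bias.

**Proposition B.1.** *Consider bias-free layers with one output and standard Gaussian inputs.*

1. *For every $n\ge2$, the error of ordinary reweighting with $n-1$ neurons can exceed $\mathrm{OPT}_1$ by an arbitrarily large factor.*
2. *It is NP-hard to approximate the optimal error of ordinary reweighting with $k$ neurons within a factor $2^n$.*

*Proof.* Let the input be $(x_0,x)\in\mathbb R\times\mathbb R^q$, and consider
$$f=\sum_ia_i\,\sigma(x_0+\eta\langle v_i,x\rangle),\qquad v_i\in[0,1]^q,\qquad\sum_ia_iv_i=(1,\dots,1).$$
Put $L=\eta\sum_{j\geq 1}|x_j|$. If $q\eta$ is small, the event $\{x_0>L\}$ has probability at least $1/4$, and all neurons are linear on it. Suppose all kept $v_i$ vanish in some coordinate $j$. On this event the error is then an affine function with coefficient $\eta$ on $x_j$. By (2), its norm is at least $\eta/C$.

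On the other hand, let $g$ have the same form as $f$, with coefficients $a_i'$ satisfying $\sum a_i'=\sum a_i$. Put $A=\sum|a_i|+\sum|a_i'|$. Then $f-g$ vanishes where $|x_0|>L$, and is at most $2LA$ in absolute value elsewhere. Hence $\|f-g\|\le CA(q\eta)^{3/2}$.

For the first claim, take $q=n$, $v_i=e_i$, $a_i=1$ and $g=n\,\sigma(x_0+\frac\eta n\sum_{j\ge1}x_j)$, and let $\eta\to0$.

For the second, we reduce from Exact Cover by 3-Sets, which is NP-complete [Garey and Johnson, 1979]; Natarajan [1995] uses the same problem. Let $v_i\in\{0,1\}^{3k}$ be the indicators of the sets. Solve for $a$ by Gaussian elimination. If there is no solution, there is no cover. Otherwise, summing coordinates gives $\sum a_i=k$.

An exact cover gives $k$ neurons with error at most $CA(3k\eta)^{3/2}$. If there is no exact cover, any $k$ sets miss an element, and the error is at least $\eta/C$. An $\eta$ with polynomially many bits separates the two cases by a factor larger than $2^n$. ∎

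### B.2 Dependence on $n$ and $k$

**Proposition B.2.**

1. *There are layers of arbitrarily large width $n$, with $B=1$, for which $\mathrm{OPT}_1\le C/\sqrt{\log n}$ and $E_1(f)\ge1/C$.*
2. *Fix $\epsilon\in(0,1)$. For all large $k$ there is a layer with $n=k^4$, $R=1$ and $1/p\le Ck^{4\epsilon^2}$, for which $\mathrm{OPT}_k\le Ck^{-2}\log k$ and $E_k(f)\ge c_\epsilon k^{-1/2}$. Here $c_\epsilon>0$ depends only on $\epsilon$.*

Since $\epsilon$ is arbitrary, the factor in Theorem 3.1 cannot be subpolynomial in $k$ while remaining polynomial in $B$ and $\log n$.

*Proof of 1.* Take $z=0$. Let $r_a=a/(2J)$ for $a=0,\dots,J$. Let $\lambda_a$ be the Lagrange weights for which $\sum_a\lambda_aQ(r_a)=Q(1)$ whenever $\deg Q\le J$. Their product formula gives $\sum_a|\lambda_a|\le(4J)^J/J!\le11^J$. With $L=J\,11^{2J}$, define
$$f=\frac1L\sum_{j=1}^L\sum_{a=0}^J\lambda_a\,\sigma\Big(r_ax_0+\sqrt{1-r_a^2}\,x_j\Big).$$
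Given $x_0$, the $L$ summands are independent, so $\|f-\mathbb E[f\mid x_0]\|^2\le1/J$.

Let $\hat\sigma_q$ be the Hermite coefficients of $\sigma$. The $q$-th Hermite coefficient of $\sigma(x_0)-\mathbb E[f\mid x_0]$ is $\hat\sigma_q(1-\sum_a\lambda_ar_a^q)$, which vanishes for $q\le J$. For $q>J$, the interpolation error formula gives
$$1-\sum_a\lambda_ar_a^q=\mathsf h_{q-J-1}(r_0,\dots,r_J,1)\prod_a(1-r_a)\in[0,1].$$
Here $\mathsf h_i$ is the complete homogeneous symmetric polynomial, and we used $\mathsf h_i(r,1)\le\prod_a(1-r_a)^{-1}$. Since $\sum_qq\hat\sigma_q^2=1/2$, we obtain $\|f-\sigma(x_0)\|^2\le2/J$, while $\log n=\Theta(J)$.

Every gate $s$ of $f$ is at distance at least $1$ from the gate of $\sigma(x_0)$. Corollary 3.4 with $k=1$ and $N=2$ therefore gives $\operatorname{dist}(\sigma(x_0),V_{\{s\}})\ge1/C$. So $E_1(f)\ge1/C-\sqrt{2/J}$. ∎

*Proof of 2.* Take $z$ standard Gaussian, so that $X=x/\sqrt2$ is standard Gaussian. Let
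$$f=\frac1n\sum_{j=1}^n\sigma(X_0+\epsilon X_j),\qquad\psi(X_0)=\mathbb E[f\mid X_0].$$
Then $\|f-\psi\|\le n^{-1/2}=k^{-2}$.

We have $0\le\psi''\le1/\epsilon$, and $|\psi-\sigma|\le k^{-2}$ outside $[-L,L]$, where $L=2\epsilon\sqrt{\log k}$. Interpolate $\psi$ linearly at $k$ equally spaced knots in $[-L,L]$, with slope $0$ on the left and slope $1$ on the right. This is a width-$k$ ReLU network with uniform error at most $Ck^{-2}\log k$. Its gates, and those of $f$, are active with $p=e^{-L^2}/C$. This proves the bound on $\mathrm{OPT}_k$.

Now let $h=A+\sum_{j\in S}\mathbf 1_j\alpha_j$ with $|S|\le k$. Let $\alpha_j^0$ be $\alpha_j$ with all variables except $X_0,X_j$ set to zero, and let $a=\sum_j\|\alpha_j^0\|$. The function $\mathbb E[h\mid X_0]$ is within $a$ of an affine function, and $\psi$ is not affine. So $\|h-\psi\|\ge c_\epsilon-a$.

The functions $h_j=\mathbb E[h\mid X_0,X_j]-\mathbb E[h\mid X_0]$ are mutually orthogonal components of $h-\psi$. For $j\in S$ they have the form
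$$h_j=\mathbf 1_j\alpha_j^0-\mathbb E[\mathbf 1_j\alpha_j^0\mid X_0]+X_j\big(c+c'\Phi(X_0/\epsilon)\big),\qquad c,c'\in\mathbb R .$$
All terms but the first are real analytic, so $h_j=0$ forces $\alpha_j^0=0$. This is a fixed five-parameter linear family, hence $\|h_j\|\ge c_\epsilon\|\alpha_j^0\|$. By Cauchy–Schwarz, $\|h-\psi\|\ge c_\epsilon a/\sqrt k$.

The two lower bounds together give $\|h-\psi\|\ge c_\epsilon/\sqrt k$, with a smaller $c_\epsilon$. Since $\|f-\psi\|\le k^{-2}$, the claim follows. ∎
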